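\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{nicefrac}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\psep}[1]{P_{\text{SEP}}^{#1}}
\newcommand{\tsp}{\text{TSP}}
\newcommand{\sep}{\text{SEP}}
\newcommand{\gapp}{\text{Gap}^+}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{The Integrality Gap of the Traveling Salesman Problem is
\texorpdfstring{$\nicefrac{4}{3}$}{4/3} if the LP Solution is Half-Integer
and Shrinks to the Midpoint of Two Tours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Half-Integer Points that Shrink to the Midpoint of Two Tours}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The subtour relaxation of the symmetric metric Traveling Salesman Problem is
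conjectured to have integrality gap $\nicefrac43$. We prove this bound for every
half-integer solution that can be turned into the midpoint of two tours by
repeatedly contracting edges of value $1$. More generally, we prove it for every
half-integer solution that splits along tight cuts into pieces with Hamiltonian
decompositions, provided that each piece below the top one has two decompositions
that differ at its root. The theorem contains the half-integer cycle cut case of
Jin, Klein and Williamson. It covers all half-integer solutions whose pieces have at
most eight nodes, however many pieces there are, and in particular those on $n$
nodes with at most $n+8$ non-zero components. For almost every $4$-regular graph,
it also covers all half-integer solutions that shrink to that graph. The proof uses
no computer: it packs three Hamiltonian walks into four times the LP solution.
\end{abstract}

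%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction} \label{sec:intro}

An instance of the symmetric metric \emph{Traveling Salesman Problem} (\tsp)
consists of the complete graph $K_n=(V_n,E_n)$, with $n\ge3$, and non-negative costs
$\bm c\in\R^{E_n}$ that obey the triangle inequalities. We write $\tsp(\bm c)$ for
the least cost of a Hamiltonian tour. The \emph{Subtour Elimination Problem} (\sep)
asks for the minimum $\sep(\bm c)$ of $\bm c\bm x$ over
$$
\psep n:=\big\{\bm x\in\R_{\ge0}^{E_n} \mid
x(\delta(v))=2\ \ \forall v\in V_n,\ \
x(\delta(A))\ge2\ \ \forall\,\emptyset\ne A\subsetneq V_n\big\}\ ,
$$
where $\delta(A)$ denotes the edges that leave $A$. The \emph{integrality gap} is the
supremum of $\tsp(\bm c)/\sep(\bm c)$. As in Villa, Vercesi, Barta and
Mastrolilli~\cite{VVBM}, we attach to a point $\bm x\in\psep n$ the quantity
$$
\gapp(\bm x):=\sup\left\{\frac{\tsp(\bm c)}{\bm c\bm x}\ \mid\
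\bm c\text{ metric},\ \bm c\bm x>0\right\}.
$$
It bounds $\tsp(\bm c)/\sep(\bm c)$ for every $\bm c$ for which $\bm x$ is optimal.

The integrality gap is conjectured to be $\nicefrac43$ (see Goemans~\cite{Goe}).
Wolsey~\cite{Wol} proved the upper bound $\nicefrac32$, and Karlin, Klein and Oveis
Gharan~\cite{KKO} lowered it by a very small constant. Much attention has gone to
\emph{half-integer} points, whose entries lie in $\{0,\nicefrac12,1\}$, because they
are conjectured to contain the worst case~\cite{BB,BS,SWZ}. For these points, the
work begun in~\cite{KKOhalf} led to the bound $1.49776$ of Klein and
Taziki~\cite{KT}, and M\"omke and Svensson~\cite{MS} obtained $\nicefrac43$ for
unweighted graph metrics.

For arbitrary metrics, $\nicefrac43$ has been proved on some special supports. Boyd
and Carr~\cite{BC} treated points whose fractional edges form
$\nicefrac12$-triangles. Bhattacharjee~\cite{Bha} extended this to half-integer
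points for which the multigraph $2\bm x$ can be partitioned into closed trails of
length at most four. Jin, Klein and Williamson~\cite{JKW} treated the half-integer
\emph{cycle cut} points, in which tight sets split recursively into two tight sets.
They also asked for a class with gap $\nicefrac43$ that contains both their points
and the triangle points. Villa et al.~\cite{VVBM} considered the family $\cF_k$ of
fractional vertices with $n+k$ non-zero components. They generated it from finitely
many \emph{ancestors} by subdividing edges of value $1$, and certified the ancestors
by computer for $k\le6$. The same authors later reached $k\le8$, as reported
in~\cite{Bha}. Their paper suggests studying further transformations of points. It
also states the \emph{Few Edges Hypothesis}, according to which $\cF_3$ contains a
worst vertex for each $n$.

\paragraph{Contribution and outlook.}
We replace the subdivision of an edge by a more general move, in which any node is
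split into two nodes joined by an edge of value $1$. The inverse move is called
\emph{shrinking}. A single ancestor now generates points with arbitrarily large $k$.
For half-integer points, we show that two tours of the ancestor certify this whole
family.

\begin{center}
\begin{minipage}{0.93\textwidth}
\textit{If a half-integer point $\bm x\in\psep n$ shrinks to the midpoint of two
tours, then $4\bm x$ dominates the sum of three Hamiltonian walks. In particular,
$\gapp(\bm x)\le\nicefrac43$.}
\end{minipage}
\end{center}

The midpoint itself has $\gapp$ at most $1$. Nevertheless, for every such midpoint,
the supremum over the half-integer points that shrink to it is exactly $\nicefrac43$.

This statement is a special case of Theorem~\ref{thm:main}, in which $2\bm x$ is cut
along a laminar family of tight sets into $4$-regular \emph{pieces}. The top piece
must decompose into two Hamiltonian cycles. Every other piece must have two such
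decompositions that differ at its root, the node by which it is attached. We obtain
the following results, all for half-integer points.
\begin{enumerate}
\item \emph{Few edges locally.} The conjecture holds if every piece has at most
eight nodes. The number of pieces and their nesting are arbitrary. Pieces with three
nodes give the class of~\cite{JKW}, and one further piece on top gives the
half-integer case of the $n+8$ theorem.
\item \emph{Almost all ancestors.} For a proportion $1-o(1)$ of the simple
$4$-regular graphs on $k$ labelled nodes, the conjecture holds for every point that
shrinks to that graph.
\item \emph{Triangles and cycle cuts together.} The top piece may instead be a
triangle point. This gives a class of the kind asked for in~\cite{JKW}.
\item \emph{A weak form of the Few Edges Hypothesis.} On the class of item~1,
$\gapp(\bm x)\le\frac43-\frac2{3n}$. A vertex of $\cF_3$ with fewer than $3n$ nodes
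is therefore at least as bad as $\bm x$.
\end{enumerate}

For a concrete example, take two disjoint cycles of odd length $k$ with value
$\nicefrac12$ on each edge. Join their nodes, according to an arbitrary bijection, by
$k$ disjoint paths with value $1$ on each edge. This is a vertex in $\cF_k$, and
$k=3$ gives the classical lower bound family. Shrinking the paths leaves the midpoint
of two tours, so all these vertices are covered. In general they lie outside the
classes of~\cite{Bha,BC,JKW,VVBM}.\footnote{Take $k\ge9$, paths of a common length of
at least two, and the bijection $i\mapsto2i \bmod k$. No closed trail of length at
most four contains a fractional edge. The only tight sets are the subpaths of the $k$
paths and their complements, so the point is not a cycle cut point.}

The results do not settle the conjecture for all half-integer points, nor the Few
Edges Hypothesis. They also do not cover the vertices of~\cite{VVBM} that are not
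half-integer.

The closest earlier argument is that of~\cite{JKW}, from which we take the plan of
passing parity patterns down a hierarchy of tight sets while connecting each set
internally. Such hierarchies were used for half-integer points in~\cite{KKOhalf}. The
new step is Lemma~\ref{lem:piece}, which treats a piece of any size. It combines a
parity theorem of Thomason~\cite{Tho} with the multiple exchange property of spanning
trees~\cite{Gre,Woo}. Correcting parities inside one of two disjoint spanning trees
is an idea from Jaeger's work on $4$-flows~\cite{Jae}.

\paragraph{Outline.}
Section~\ref{sec:background} fixes the notation and states the results that we quote.
Section~\ref{sec:families} defines the pieces of a point. Section~\ref{sec:walks}
constructs the three walks, and Section~\ref{sec:consequences} derives the bounds
listed above. Section~\ref{sec:conclusion} discusses what remains open. The auxiliary
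proofs are collected in the appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background material} \label{sec:background}

\subsection{Preliminaries from graph theory}

Graphs have \emph{nodes} and polytopes have \emph{vertices}. Multigraphs have no
loops, and parallel edges are regarded as distinct. Loops created by a contraction
are deleted. We write $E(A)$ for the edges with both ends in $A$, and $\chi^F$ for
the incidence vector of an edge set $F$.

\begin{definition}[Walk]
A \emph{Hamiltonian walk}, or \emph{walk}, on a multigraph $(V,E)$ is a vector
$\bm w\in\N^E$ whose support connects $V$ and in which every node has even degree.
\end{definition}

Shortcutting an Euler tour shows that $\tsp(\bm c)\le\bm c\bm w$ for every walk
$\bm w$ on $K_n$ and every metric $\bm c$.

\begin{definition}[Pairing, transversal]
A \emph{pairing} of a set of four edges is a partition of it into two \emph{blocks}
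of size two. A \emph{transversal} of a pairing consists of one edge from each block.
\end{definition}

Four edges have three pairings. Each subset of size two is a block of one of them and
a transversal of the other two.

\begin{definition}[Decomposition]
A \emph{decomposition} of a $4$-regular multigraph is an unordered pair $\{H,K\}$ of
edge-disjoint Hamiltonian cycles. At a node $v$ it \emph{induces} the pairing
$\{H\cap\delta(v),K\cap\delta(v)\}$.
\end{definition}

The two cycles can be traced from the induced pairings. Hence distinct decompositions
induce distinct pairings at some node.

\begin{theorem}[Thomason~\cite{Tho}] \label{thm:thomason}
Let $e,f$ be two edges of a $4$-regular multigraph with at least three nodes. The
number of decompositions in which $e$ and $f$ lie on the same cycle is even.
\end{theorem}

\begin{theorem}[Greene~\cite{Gre}, Woodall~\cite{Woo}] \label{thm:exchange}
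Let $S,T$ be edge-disjoint spanning trees of a multigraph. For every partition
$S=J\cup J'$ there is a partition $T=D\cup D'$ such that $J\cup D$ and $J'\cup D'$
are spanning trees. Parts may be empty.
\end{theorem}

The next two results are needed only for the applications.

\begin{theorem}[Kim and Wormald~\cite{KW}] \label{thm:random}
A uniformly random simple $4$-regular graph on $k$ labelled nodes has a decomposition
with probability tending to $1$ as $k\to\infty$.
\end{theorem}

\begin{theorem}[Bermond, Favaron and Mah\'eo~\cite{BFM}] \label{thm:cayley}
Every connected $4$-regular Cayley graph of a finite abelian group has a
decomposition.
\end{theorem}

\subsection{Preliminaries on half-integer points}

For a half-integer $\bm x\in\psep n$, let $M_{\bm x}$ be the multigraph with $2x_e$
copies of each edge $e$. This is a one-to-one correspondence between half-integer
points and $4$-regular $4$-edge-connected multigraphs on $V_n$. In such a multigraph
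at most two edges join any two nodes. The \emph{$1$-edges} of $\bm x$, those of value
$1$, are the double edges of $M_{\bm x}$. The point is the midpoint of two tours,
possibly equal, exactly when $M_{\bm x}$ has a decomposition. For $n=3$ the only
multigraph is the \emph{doubled triangle}.

The following operations are standard; see, for example,~\cite{BC,CV,PR}.

\begin{definition}[Splitting, shrinking]
To \emph{split} a node $v$ of $M_{\bm x}$, choose a pairing of $\delta(v)$, replace
$v$ by two nodes joined by a double edge, and give one block to each of them. For
$n\ge4$, to \emph{shrink} a $1$-edge is to contract its two ends. We say that $\bm x$
\emph{shrinks to} $\bar{\bm x}$ if zero or more shrinkings turn $M_{\bm x}$ into
$M_{\bar{\bm x}}$.
\end{definition}

A shrinking may create new $1$-edges, which may be shrunk in turn. The subdivision of
a $1$-edge used in~\cite{BB,VVBM} is the splitting in which one block is a double
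edge.

\begin{lemma} \label{lem:shrink}
Splitting and shrinking turn half-integer points into half-integer points. A
half-integer point of $\psep n$ with $n+k$ non-zero components shrinks to a point
with $\max\{k,3\}$ nodes.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Families of points with given pieces} \label{sec:families}

Fix a half-integer point $\bm x\in\psep n$. From now on, $\delta(A)$ and $E(A)$ refer
to $M_{\bm x}$ unless another multigraph is specified. A set $A$ of nodes is
\emph{tight} if $|\delta(A)|=4$.

\begin{definition}[Hierarchy, pieces]
A \emph{hierarchy} of $\bm x$ is a laminar family $\cL$ of tight sets that contains
all singletons and has at least three maximal members. The \emph{children} of
$A\in\cL\cup\{V_n\}$ are the maximal members of $\cL$ properly contained in $A$.

The \emph{top piece} is obtained from $M_{\bm x}$ by contracting each child of $V_n$.
For $A\in\cL$ with $|A|\ge2$, the \emph{piece of $A$} is obtained by contracting each
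child of $A$, and contracting $V_n\setminus A$ to one more node, the \emph{root}.
\end{definition}

Every piece is $4$-regular and $4$-edge-connected, and has at least three nodes. We
identify its edges with the corresponding edges of $M_{\bm x}$. Thus the edges at the
root of the piece of $A$ form $\delta(A)$, and those at the node of a child $B$ form
$\delta(B)$.

\begin{definition}[Flexible]
A $4$-regular multigraph is \emph{flexible at} a node $v$ if two of its
decompositions induce different pairings at $v$. It is \emph{flexible} if it is
flexible at every node.
\end{definition}

\begin{lemma} \label{lem:flexible}
The following are flexible: the doubled triangle; every connected $4$-regular Cayley
graph of a finite abelian group; every simple $4$-regular graph with at most eight
nodes.
\end{lemma}

The last lemma of this section provides the hierarchies that we use.

\begin{lemma} \label{lem:hierarchy}
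Let $\bm x$ be a half-integer point.
\begin{enumerate}
\item[(a)] If $\bm x$ shrinks to $\bar{\bm x}$, then $\bm x$ has a hierarchy whose
top piece is $M_{\bar{\bm x}}$ and whose other pieces are doubled triangles.
\item[(b)] If $\bm x$ has a hierarchy whose pieces have at most eight nodes, then it
has a hierarchy whose pieces are all flexible.
\item[(c)] For every hierarchy and every node $v$, there is a hierarchy with the same
multigraphs as pieces in which $\{v\}$ is a child of $V_n$.
\end{enumerate}
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The construction of three walks} \label{sec:walks}

We look for three walks on $M_{\bm x}$ that together use each edge at most twice.
Their average cost is then at most $\frac43\bm c\bm x$. We build them from the top of
the hierarchy downwards. A tight set receives only the parities of the three walks on
its four boundary edges.

\subsection{Boundary conditions}

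\begin{definition}[Admissible triple]
Let $\pi$ be a pairing of four edges. A triple $(Y_1,Y_2,Y_3)$ of subsets of these
edges is \emph{$\pi$-admissible} if every $Y_i$ has even size,
$Y_1\sd Y_2\sd Y_3=\emptyset$, and at least one $Y_i$ is a transversal of $\pi$.
\end{definition}

\begin{remark} \label{rem:universal}
If $|Y_1|=|Y_2|=2$ and $|Y_1\cap Y_2|=1$, then $Y_1$ and $Y_2$ are not blocks of the
same pairing. Hence $(Y_1,Y_2,Y_1\sd Y_2)$ is $\pi$-admissible for \emph{every}
$\pi$.
\end{remark}

\begin{definition}[Completion, extendable set]
Let $A$ be a tight set and $Y\subseteq\delta(A)$. A \emph{completion of $Y$ in $A$}
is a vector $\bm f\in\N^{E(A)}$ whose support connects $A$ and such that every node
of $A$ has even degree in $\bm f+\chi^Y$.

The set $A$ is \emph{extendable} if there is a pairing $\pi_A$ of $\delta(A)$ with
the following property. For every $\pi_A$-admissible triple $(Y_1,Y_2,Y_3)$ there are
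completions $\bm f_i$ of $Y_i$ in $A$ such that $\bm f_1+\bm f_2+\bm f_3$ equals $2$
on every edge of $E(A)$.
\end{definition}

A singleton is extendable with any pairing, since it contains no edge and every $Y_i$
has even size.

\subsection{Crossing one piece}

In the next lemma, one walk follows a Hamiltonian cycle of the piece and the other two
share out the edges of that cycle. The second Hamiltonian cycle has two tasks. Its
alternate edges produce the triple of Remark~\ref{rem:universal} at all non-root nodes
but one. Its remaining edges reconnect the two shared walks.

\begin{lemma} \label{lem:piece}
Let $P$ be a $4$-regular multigraph with at least three nodes, let $r$ be a node, and
put $U:=V(P)\setminus\{r\}$. Fix a pairing $\pi_v$ of $\delta(v)$ for each $v\in U$.
Let $Y_1,Y_2,Y_3\subseteq\delta(r)$ have even size and satisfy
$Y_1\sd Y_2\sd Y_3=\emptyset$. Assume that $Y_1$ is a block of the pairing induced at
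$r$ by some decomposition of $P$.

Then there are completions $\bm g_i$ of $Y_i$ in $U$, for $i=1,2,3$, such that:
\begin{enumerate}
\item[(i)] $\bm g_1+\bm g_2+\bm g_3$ equals $2$ on every edge of $E(U)$;
\item[(ii)] if $O_i$ is the set of edges with odd multiplicity in
$\bm g_i+\chi^{Y_i}$, then the triple $(O_i\cap\delta(v))_{i=1,2,3}$ is
$\pi_v$-admissible for every $v\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choosing the decomposition.}
By Theorem~\ref{thm:thomason}, at least two decompositions have both edges of $Y_1$
on the same cycle. They induce the same pairing at $r$, so they induce different
pairings at some $u\in U$. At least one of these pairings is not $\pi_u$. We may
therefore fix a decomposition $\{H,K\}$ and a node $u\in U$ such that
\begin{equation} \label{eq:choice}
H\cap\delta(r)=Y_1 \qquad\text{and}\qquad
H\cap\delta(u)\text{ is a transversal of }\pi_u\ .
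\end{equation}
The paths $S:=H\setminus\delta(r)$ and $T:=K\setminus\delta(r)$ are spanning trees on
$U$, and they partition $E(U)$.

\emph{Choosing the parities.}
The cycle $K$ consists of two paths from $r$ to $u$. On each of them, select the
first edge if and only if it lies in $Y_2$, and select each later edge if and only if
its predecessor is not selected. Every node other than $r$ and $u$ then meets exactly
one selected edge. Let $Q$ be the set of selected edges in $T$.

In $Q\cup Y_2$, the degrees of the nodes of $U$ add up to $2|Q|+|Y_2|$. Thus an even
number of them are odd. Since $S$ is a spanning tree on $U$, there is $J\subseteq S$
such that every node of $U$ has even degree in $J\cup Q\cup Y_2$. Put
$J':=S\setminus J$.

\emph{Connecting.}
By Theorem~\ref{thm:exchange}, there is a partition $T=D\cup D'$ such that $J\cup D$
and $J'\cup D'$ are spanning trees on $U$. Define
\begin{equation} \label{eq:three}
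\bm g_1:=\chi^S,\qquad
\bm g_2:=\chi^{J}+\chi^Q+2\chi^{D\setminus Q},\qquad
\bm g_3:=\chi^{J'}+\chi^Q+2\chi^{D'\setminus Q}.
\end{equation}

\emph{Verification.}
The three supports contain $S$, $J\cup D$ and $J'\cup D'$, respectively, so each
connects $U$. The edges of odd multiplicity are
$$
O_1=H,\qquad O_2=J\cup Q\cup Y_2,\qquad O_3=J'\cup Q\cup Y_3=O_1\sd O_2\ .
$$
Every node of $U$ has even degree in $O_1$ and in $O_2$, hence also in $O_3$. So
$\bm g_i$ is a completion of $Y_i$.

An edge of $S$ occurs once in $\bm g_1$ and once in exactly one of $\bm g_2,\bm g_3$.
An edge of $Q$ occurs once in each of $\bm g_2,\bm g_3$. An edge of $T\setminus Q$
occurs twice in exactly one of $\bm g_2,\bm g_3$. This proves~(i).

At $u$, statement~(ii) follows from~\eqref{eq:choice}. Let $v\in U\setminus\{u\}$.
The set $O_2\cap K$ consists of the selected edges, so $O_2\cap\delta(v)$ contains
exactly one edge of $K$. Its size is even, so it also contains exactly one edge of
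$H=O_1$. Remark~\ref{rem:universal} now gives~(ii) at $v$.
\qed
\end{proof}

\subsection{Assembling the pieces}

\begin{lemma} \label{lem:extend}
Let $\cL$ be a hierarchy in which every piece other than the top piece is flexible at
its root. Then every member of $\cL$ is extendable.
\end{lemma}

\begin{proof}
We use induction on the size of $A\in\cL$. Let $|A|\ge2$, and let each child $B$ of
$A$ be extendable with pairing $\pi_B$. At least two pairings of $\delta(A)$ are
induced at the root by decompositions of the piece of $A$. Choose two of them and let
$\pi_A$ be the third pairing.

Let $(Y_1,Y_2,Y_3)$ be $\pi_A$-admissible. After renumbering, $Y_1$ is a transversal
of $\pi_A$, so it is a block of one of the two chosen pairings. Apply
Lemma~\ref{lem:piece} to the piece of $A$, with its root as $r$ and with the pairings
$\pi_B$. By~(ii), for each child $B$ there are completions $\bm f_i^B$ of
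$O_i\cap\delta(B)$ in $B$ whose sum is $2$ on $E(B)$. Put
$$
\bm f_i:=\bm g_i+\sum_{B\text{ child of }A}\bm f_i^B\ .
$$
The vectors $\bm f_i^B$ connect the children internally and $\bm g_i$ connects them
to each other, so $\bm f_i$ connects $A$. The degree of a node of $B$ in
$\bm f_i+\chi^{Y_i}$ has the same parity as its degree in
$\bm f_i^B+\chi^{O_i\cap\delta(B)}$, which is even. Finally, an edge of $E(A)$ either
lies inside one child or joins two children. In both cases
$\bm f_1+\bm f_2+\bm f_3$ equals $2$ on it.
\qed
\end{proof}

\begin{theorem} \label{thm:main}
Let $\bm x\in\psep n$ be half-integer. Suppose that $\bm x$ has a hierarchy whose top
piece has a decomposition and whose other pieces are flexible at their roots. Let $e$
be any edge of the top piece. Then there are three walks on $M_{\bm x}$ that avoid
$e$ and together use every other edge exactly twice. Consequently, for every metric
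$\bm c$,
\begin{equation} \label{eq:main}
\tsp(\bm c)\ \le\ \tfrac43\,\bm c\bm x-\tfrac23\,c_e\ ,
\end{equation}
and $\gapp(\bm x)\le\nicefrac43$.
\end{theorem}

\begin{proof}
Each child $B$ of $V_n$ is extendable with some pairing $\pi_B$, by
Lemma~\ref{lem:extend}. Let $r$ be an end of $e$ in the top piece. Take a
decomposition of the top piece and write the pairing that it induces at $r$ as
$\{\{h,h'\},\{e,e'\}\}$. Put
$$
Y_1:=\{h,h'\},\qquad Y_2:=\{h,e'\},\qquad Y_3:=\{h',e'\}\ ,
$$
and apply Lemma~\ref{lem:piece} to the top piece with the pairings $\pi_B$.

Each $Y_i$ has two edges, so each $\bm g_i+\chi^{Y_i}$ is a walk on the top piece.
These three walks avoid $e$ and together use every other edge of the top piece twice.
Their odd edges form a $\pi_B$-admissible triple at every child $B$: at $r$ by
Remark~\ref{rem:universal}, and elsewhere by Lemma~\ref{lem:piece}(ii). Adding
completions in all children, as in the proof of Lemma~\ref{lem:extend}, gives the
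required walks on $M_{\bm x}$.

The edges of $M_{\bm x}$ have total cost $2\bm c\bm x$. The three walks therefore
cost $4\bm c\bm x-2c_e$ together, and the cheapest one gives~\eqref{eq:main}.
\qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consequences for the integrality gap} \label{sec:consequences}

\subsection{The family of one ancestor}

Splitting can always create the obstruction found in $\cF_3$. We record this first,
so that the upper bound below gives an exact value.

\begin{lemma} \label{lem:lower}
For every half-integer point $\bar{\bm x}$ and every integer $d\ge2$, some
half-integer point $\bm x$ shrinks to $\bar{\bm x}$ and satisfies
$\gapp(\bm x)\ge\frac{4d-2}{3d}$.
\end{lemma}

\begin{theorem} \label{thm:midpoint}
If $\bar{\bm x}$ is the midpoint of two tours, then
$$
\sup\big\{\gapp(\bm x)\ \mid\ \bm x\text{ is half-integer and shrinks to }
\bar{\bm x}\big\}=\tfrac43\ .
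$$
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:flexible} and~\ref{lem:hierarchy}(a), Theorem~\ref{thm:main}
applies to each such $\bm x$. Lemma~\ref{lem:lower} gives the lower bound.
\qed
\end{proof}

The vertices of $\cF_3$ shrink to the doubled triangle, and they are optimal for costs
whose ratio tends to $\nicefrac43$~\cite{BB}. The integrality gap of the class named
in the title is thus exactly $\nicefrac43$. Combining Theorems~\ref{thm:random}
and~\ref{thm:midpoint} gives the following.

\begin{corollary} \label{cor:almost}
As $k\to\infty$, a proportion $1-o(1)$ of the simple $4$-regular graphs $G$ on $k$
labelled nodes have the following property: the vector $\frac12\chi^{E(G)}$ lies in
$\psep k$, and every half-integer point that shrinks to it has $\gapp$ at most
$\nicefrac43$.
\end{corollary}

The proportion is taken over the graphs $G$, not over the vertices in $\cF_k$.

\subsection{Points with few edges locally}

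\begin{theorem} \label{thm:local}
Let $\bm x\in\psep n$ be half-integer. If $\bm x$ has a hierarchy whose pieces are
all flexible, then
$$
\gapp(\bm x)\ \le\ \frac43-\frac2{3n}\ .
$$
This holds, in particular, in each of the following cases:
\begin{enumerate}
\item[(a)] $\bm x$ has a hierarchy whose pieces have at most eight nodes;
\item[(b)] $\bm x$ has at most $n+8$ non-zero components;
\item[(c)] $\bm x$ is a cycle cut point.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\bm c$, let $e$ be a most expensive edge of $M_{\bm x}$. The entries of
$\bm x$ add up to $n$, so $c_e\ge\bm c\bm x/n$. By Lemma~\ref{lem:hierarchy}(c),
applied to an end of $e$, we may assume that $e$ is an edge of the top piece. The
bound follows from~\eqref{eq:main}.

Case~(a) follows from Lemma~\ref{lem:hierarchy}(b). Case~(b) reduces to~(a) by
Lemmas~\ref{lem:shrink} and~\ref{lem:hierarchy}(a). In case~(c), the complement of a
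node can be partitioned into two tight sets, and so on recursively down to
singletons. These sets and that node form a hierarchy whose pieces have three nodes.
\qed
\end{proof}

For every multiple $m\ge6$ of three, Benoit and Boyd~\cite{BB} give a vertex of
$\cF_3$ on $m$ nodes that attains the ratio $\frac43-\frac2{m+3}$. With $m=3n-3$ this
is the bound of Theorem~\ref{thm:local}. On this class, the Few Edges Hypothesis
therefore holds up to a factor of three in the number of nodes.

\subsection{A triangle point on top}

Lemma~\ref{lem:extend} makes no assumption on the top piece. It can thus be combined
with other roundings of that piece, such as the one of Boyd and Carr~\cite{BC}.

\begin{theorem} \label{thm:triangle}
Let $\bm x$ be a half-integer point with a hierarchy whose top piece consists of
node-disjoint triangles covering its nodes, together with a doubled perfect matching.
If all other pieces are flexible at their roots, then $\gapp(\bm x)\le\nicefrac43$.
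\end{theorem}

A fractional point whose fractional edges form node-disjoint $\nicefrac12$-triangles
has such a hierarchy: shrink each maximal path of $1$-edges to a single edge. The
points covered by Theorems~\ref{thm:main} and~\ref{thm:triangle} therefore form a
class that is closed under splitting and contains both these triangle points and the
half-integer cycle cut points.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion} \label{sec:conclusion}

When every piece of a half-integer point is the midpoint of two tours, a gap arises
only because the tours of different pieces disagree on the tight cuts. We have shown
that this disagreement costs at most a factor of $\nicefrac43$ if the pieces below the
top are flexible at their roots. The number and the sizes of the pieces play no role.

Three limitations remain. First, some $4$-regular $4$-edge-connected graphs have no
decomposition, and some pieces with a decomposition are not flexible at their root.
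A substitute for Lemma~\ref{lem:piece} on such pieces would extend the method to more
half-integer points. Second, the proof relies on tight cuts having four edges, so
other denominators require different boundary conditions. Third, we bound the
integrality gap and do not claim a polynomial-time algorithm. Deciding whether a
decomposition exists is NP-complete~\cite{Per}, and we use
Theorem~\ref{thm:thomason} only as an existence statement.

%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{BB} Benoit, G., Boyd, S.: Finding the exact integrality gap for small
traveling salesman problems. Math. Oper. Res. \textbf{33}, 921--931 (2008)

\bibitem{BFM} Bermond, J.-C., Favaron, O., Mah\'eo, M.: Hamiltonian decomposition of
Cayley graphs of degree 4. J. Combin. Theory Ser. B \textbf{46}, 142--153 (1989)

\bibitem{Bha} Bhattacharjee, R.: A four-thirds bound for short trail decompositions
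of half-integral TSP points. arXiv:2612.42422 (2026)

\bibitem{BC} Boyd, S., Carr, R.: Finding low cost TSP and 2-matching solutions using
certain half-integer subtour vertices. Discrete Optim. \textbf{8}, 525--539 (2011)

\bibitem{BS} Boyd, S., Seb\H{o}, A.: The salesman's improved tours for fundamental
classes. Math. Program. \textbf{186}, 289--307 (2021)

\bibitem{CV} Carr, R., Vempala, S.: On the Held--Karp relaxation for the asymmetric
and symmetric traveling salesman problems. Math. Program. \textbf{100}, 569--587
(2004)

\bibitem{Edm} Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices.
J. Res. Nat. Bur. Standards \textbf{69B}, 125--130 (1965)

\bibitem{Goe} Goemans, M.X.: Worst-case comparison of valid inequalities for the TSP.
Math. Program. \textbf{69}, 335--349 (1995)

\bibitem{Gre} Greene, C.: A multiple exchange property for bases. Proc. Amer. Math.
Soc. \textbf{39}, 45--50 (1973)

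\bibitem{Jae} Jaeger, F.: Flows and generalized coloring theorems in graphs.
J. Combin. Theory Ser. B \textbf{26}, 205--216 (1979)

\bibitem{JKW} Jin, B., Klein, N., Williamson, D.P.: A 4/3-approximation algorithm for
half-integral cycle cut instances of the TSP. In: IPCO 2023. arXiv:2211.04639

\bibitem{KKOhalf} Karlin, A.R., Klein, N., Oveis Gharan, S.: An improved
approximation algorithm for TSP in the half integral case. In: STOC 2020

\bibitem{KKO} Karlin, A.R., Klein, N., Oveis Gharan, S.: A (slightly) improved bound
on the integrality gap of the subtour LP for TSP. In: FOCS 2022. arXiv:2105.10043

\bibitem{KW} Kim, J.H., Wormald, N.C.: Random matchings which induce Hamilton cycles,
and Hamilton decompositions of random regular graphs. J. Combin. Theory Ser. B
\textbf{81}, 20--44 (2001)

\bibitem{KT} Klein, N., Taziki, M.: Dual charging for half-integral TSP (2025)

\bibitem{MS} M\"omke, T., Svensson, O.: Removing and adding edges for the traveling
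salesman problem. J. ACM \textbf{63}(1), article 2 (2016)

\bibitem{PR} Padberg, M., Rinaldi, G.: Facet identification for the symmetric
traveling salesman polytope. Math. Program. \textbf{47}, 219--257 (1990)

\bibitem{Per} P\'eroche, B.: NP-completeness of some problems of partitioning and
covering in graphs. Discrete Appl. Math. \textbf{8}, 195--208 (1984)

\bibitem{RW} Read, R.C., Wilson, R.J.: An Atlas of Graphs. Oxford University Press
(1998)

\bibitem{SWZ} Schalekamp, F., Williamson, D.P., van Zuylen, A.: 2-matchings, the
traveling salesman problem, and the subtour LP: a proof of the Boyd--Carr conjecture.
Math. Oper. Res. \textbf{39}, 403--417 (2014)

\bibitem{Tho} Thomason, A.G.: Hamiltonian cycles and uniquely edge colourable graphs.
Ann. Discrete Math. \textbf{3}, 259--268 (1978)

\bibitem{VVBM} Villa, T., Vercesi, E., Barta, J., Mastrolilli, M.: The integrality
gap of the traveling salesman problem is 4/3 if the LP solution has at most $n+6$
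non-zero components. In: IPCO 2026

\bibitem{Wol} Wolsey, L.A.: Heuristic analysis, linear programming and branch and
bound. Math. Program. Study \textbf{13}, 121--134 (1980)

\bibitem{Woo} Woodall, D.R.: An exchange theorem for bases of matroids. J. Combin.
Theory Ser. B \textbf{16}, 227--228 (1974)

\end{thebibliography}

%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Auxiliary proofs}

\begin{proof}[of Lemma~\ref{lem:shrink}]
Both operations preserve $4$-regularity, and contraction preserves
$4$-edge-connectivity. Suppose that a node is split into $u$ and $v$. A cut that does
not separate $u$ from $v$ is a cut of the old multigraph. Now let $u\in X$ and
$v\notin X$. If $X=\{u\}$, then $|\delta(X)|=4$. Otherwise, at least two of the four
edges at $u$ leave $X$, so $|\delta(X)|\ge|\delta(X\setminus\{u\})|\ge4$.

Let $\bm x$ have $p$ entries equal to $1$ and $q$ entries equal to $\nicefrac12$.
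From $p+q/2=n$ and $p+q=n+k$ we get $p=n-k$. A tour shrinks to the doubled triangle.
If $\bm x$ is not a tour, its $1$-edges form a forest, because a cycle of $1$-edges
would be a component of the support. Shrink the edges of this forest one at a time,
and stop when none is left or three nodes remain.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:flexible}]
In a decomposition of the doubled triangle, exchange the two copies of an edge at $v$
between the cycles. This changes the pairing at $v$.

A Cayley graph as in the statement has a decomposition by Theorem~\ref{thm:cayley},
and a second one by Theorem~\ref{thm:thomason}. It is therefore flexible at some
node. Its automorphisms act transitively on the nodes, so it is flexible at all of
them.

A simple $4$-regular graph on $5$, $6$, $7$ or $8$ nodes is the complement of a
regular graph of degree $0$, $1$, $2$ or $3$, respectively. There are six cubic graphs
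on eight nodes~\cite{RW}: two disjoint copies of $K_4$, the cube, the M\"obius ladder,
and three graphs with one, two and four triangles. This gives ten graphs in all. Six
of them are connected Cayley graphs of abelian groups: $K_5$, the octahedron, the
complement of the $7$-cycle, $K_{4,4}$, and the complements of the cube and of the
M\"obius ladder.

The remaining graph on seven nodes is the complement of the disjoint union of the
cycles $(1\,4\,6)$ and $(2\,5\,3\,7)$. It decomposes into $(1\,2\,3\,4\,5\,6\,7)$ and
$(1\,3\,6\,2\,4\,7\,5)$. The automorphism that exchanges $5$ and $7$ changes the
pairing at $1$. The one that exchanges $1$ and $4$ changes the pairing at $2$. Every
node is the image of $1$ or $2$ under an automorphism, so the graph is flexible.

Each of the three remaining graphs on eight nodes is the union of
$H=(1\,2\,3\,4\,5\,6\,7\,8)$ and a cycle $K$ from Table~\ref{tab:eight}. The table
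also gives a second decomposition $\{H',K'\}$. In each row,
$H\cap H'=\{12,34,56,78\}$. Thus $H$ and $H'$ share exactly one edge at every node,
and the induced pairings differ at every node.
\qed
\end{proof}

\begin{table}[htbp]
\centering
\caption{The three remaining graphs on eight nodes.}
\label{tab:eight}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c@{\hskip 10pt}c@{\hskip 10pt}c@{\hskip 10pt}c}
triangles of the complement & $K$ & $H'$ & $K'$ \\
\hline
$358$ & $(13746825)$ & $(12568743)$ & $(15467328)$ \\
$147,\ 368$ & $(15372846)$ & $(12873465)$ & $(16723548)$ \\
$136,\ 146,\ 257,\ 258$ & $(15386247)$ & $(12435687)$ & $(15476238)$ \\
\hline
\end{tabular}
\end{table}

\begin{proof}[of Lemma~\ref{lem:hierarchy}]
(a) Take the singletons and, for each shrinking, the set of original nodes represented
by the new node. These sets are tight and form a laminar family with top piece
$M_{\bar{\bm x}}$. Every non-singleton member has two children, so its piece has three
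nodes.

(b) Suppose that a piece with at least four nodes has a double edge. Its two ends form
a tight set of the piece. If both ends are children, add their union to the hierarchy.
If one end is the root of the piece of $A$ and the other is a child $B$, add
$A\setminus B$. In either case the result is a hierarchy, in which the piece has been
replaced by a doubled triangle and a piece with one node fewer. Repeat this step as
long as possible. Every piece is then a doubled triangle or a simple graph on at most
eight nodes, and Lemma~\ref{lem:flexible} applies.

(c) Let $A_1\subset\dots\subset A_m$ be the non-singleton members that contain $v$.
We may assume $m\ge1$. Put $A_{m+1}:=V_n$, and replace $A_i$ by $V_n\setminus A_i$
for $i=1,\dots,m$. The new family is laminar and consists of tight sets. For
$i\le m$, the piece of $V_n\setminus A_i$ is the old piece of $A_{i+1}$, now with
$A_i$ as its root; for $i=m$ this is the old top piece. The children of $V_n$ are now
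$V_n\setminus A_1$ and the old children of $A_1$, among them $\{v\}$. So the new top
piece is the old piece of $A_1$. All other pieces are unchanged.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:lower}]
Split a node of $\bar{\bm x}$, and subdivide the new $1$-edge to obtain a path of
$1$-edges $z_0,\dots,z_d,m,t$. Put $s:=z_d$. Split $m$ into $m_1$ and $m_2$ so that
each receives one edge to $s$ and one edge to $t$. Let $a,b$ be the two edges between
$m_1$ and $m_2$. For $j=1,2$, split $m_j$ into $p_j$ and $q_j$, where $p_j$ receives
$a$ and the edge to $s$, and $q_j$ receives $b$ and the edge to $t$. Finally,
subdivide each $1$-edge $p_jq_j$ into a path with $d$ edges. Call the resulting point
$\bm x$. It is feasible by Lemma~\ref{lem:shrink}, and it shrinks to $\bar{\bm x}$.

In the support of $\bm x$, the set $\{s,p_1,p_2\}$ is left only by three paths of $d$
edges each, which end at $z_0$, $q_1$ and $q_2$. Give length $1$ to the edges of these
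paths and length $0$ to all other support edges. Let $\bm c$ be the shortest path
metric. Then $\bm c\bm x\le3d$.

A tour expands into a walk of the same length on the support. Along each of the three
paths, the multiplicities of this walk have the same parity, and at most one of them
is zero. The path therefore costs at least $d$ if the parity is odd, and at least
$2d-2\ge d$ if it is even. The walk crosses $\delta(\{s,p_1,p_2\})$ an even number of
times, so the parity is even on some path. Hence $\tsp(\bm c)\ge4d-2$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:triangle}]
On the top piece we use the construction of Boyd and Carr~\cite{BC}. Contract the
triangles and replace each double edge by a single edge. The result is a cubic
multigraph, and it is $2$-edge-connected because the top piece is $4$-edge-connected.
By Edmonds' description of the perfect matching polytope~\cite{Edm}, it has a random
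perfect matching $N$ that contains each edge with probability $\nicefrac13$.

Name the two copies of each double edge $e$ and $e'$. Use $e'$ twice if the double
edge belongs to $N$, and use $e$ once otherwise. In each triangle, use once the two
edges at the node where $N$ meets that triangle. All degrees are even, every triangle
is connected, and every double edge is represented. So this is a walk on the top
piece. Each edge of the top piece has expected multiplicity $\nicefrac23$.

Consider a child $B$ of $V_n$, with triangle edges $h,h'$ and double edge $e,e'$. The
set of edges of odd multiplicity in $\delta(B)$ is $\{h,h'\}$, $\{h,e\}$ or
$\{h',e\}$, each with probability $\nicefrac13$. By Remark~\ref{rem:universal} and
Lemma~\ref{lem:extend}, these three sets have completions in $B$ whose sum is $2$ on
$E(B)$. In every child, add the completion of the set that occurs. The result is a
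random walk on $M_{\bm x}$ in which every edge has expected multiplicity
$\nicefrac23$. Its expected cost is $\frac43\bm c\bm x$.
\qed
\end{proof}

\end{document}
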